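# Full or Partial: Near-Optimal Checkpoint Counts for Low-Noise Nonconvex Training of Unreplicated Embedding Shards

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems such as Persia spread an embedding table over many servers and protect it with checkpoints, on the premise that a few lost embedding updates are harmless. We determine how far this premise can be pushed in the worst case.

Suppose that $m$ unreplicated shards with a fixed placement fail independently, each with probability $p$ per iteration. Every ID appears with probability at most $\alpha\ge p$, and each sample is used once. The loss is $L$-smooth and possibly nonconvex, with initial gap $\Delta$. The gradient noise beyond that forced by ID sampling is at most the target accuracy $\epsilon$. We prove that the number of checkpoints per shard needed to find an $\epsilon$-stationary point is of order

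$$\frac{L\Delta}{\epsilon^2}\,\min\{mp,\ \sqrt{\alpha p}\},$$

up to an additive constant and factors logarithmic in $m$ and the iteration budget. SGD attains the first term by rolling back the whole model after a failure, and the second by rolling back only the failed shard. The lower bound holds for every randomized protocol whose side communication is sublinear in the model size, with any optimizer, adaptive checkpoint schedule and repair procedure. Its proof uses a new multiscale hard function.

## 1 Introduction

Embedding tables account for almost all parameters of a modern recommender. Persia [6] trains tables of up to 100 trillion parameters by sharding them across parameter servers. At this size, a second live copy is expensive and every checkpoint writes hundreds of terabytes.

*Tolerating lost updates.* Persia's servers save their shards periodically, and its fault tolerance design treats occasional losses of embedding updates as negligible [6, §4.2.4]. Its convergence theorem concerns staleness and does not cover failures. Other systems make the same premise explicit through *partial recovery*: a failed shard reloads its checkpoint while the others continue [8, 10]. The classical alternative is *full recovery*, in which every shard rolls back.

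*Challenges.* Let each of $m$ shards fail with probability $p$ per iteration, and let checkpoints be $K$ iterations apart.

(1) Full recovery discards about a fraction $mpK$ of the work. It needs $K\lesssim 1/(mp)$, so checkpoints become more frequent as the cluster grows.

(2) Partial recovery discards only about a fraction $pK$ of the updates, which suggests that $K\approx 1/p$ is enough. However, it leaves the model in an inconsistent state, and counting lost updates does not account for this.

Many policies lie between these two. Survivors could retrace their history to help a failed shard, or the shards could checkpoint adaptively and at different times. This leads to two questions:

> *Q1. How rarely can partial recovery checkpoint while keeping the failure-free convergence rate?*
>
> *Q2. Can any training and recovery protocol do substantially better than both full and partial recovery?*

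*Contributions.* We study smooth nonconvex losses, one-pass sampling, independent failures, and ID frequencies at most $\alpha$, where $\alpha\ge p$. We measure gradient noise $\sigma$ in excess of the noise that ID sampling forces (Assumption 1).

Our **first contribution** is a convergence rate for partial recovery (Theorem 1). If $pK\le 1/32$, failures add a term $\alpha pK^2L\Delta/T$ to the SGD rate after $T$ iterations. Hence an interval of order $1/\sqrt{\alpha p}$ is safe for every cluster size. This interval is the geometric mean of a server's lifetime and the time between occurrences of the most frequent ID.

Our **second and main contribution** is a lower bound for all protocols (Theorem 2). It assumes a fixed placement and side communication sublinear in the model size, which excludes replication and erasure coding. Up to logarithmic factors, one checkpoint per shard buys at most

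$$K^\star:=\max\Big\{\frac1{mp},\ \frac1{\sqrt{\alpha p}}\Big\} \tag{1}$$

iterations' worth of worst-case progress.

**Together**, these results determine the checkpoint count up to logarithms when $\sigma$ is at most the target accuracy (Corollary 3). Full recovery is near-optimal for $m\le\sqrt{\alpha/p}$, and partial recovery is near-optimal for larger $m$. The interval $1/p$ suggested by counting lost updates is too long by a factor of $\min\{m,\sqrt{\alpha/p}\}$, again up to logarithms.

*Overview.* Section 2 defines the model. Section 3 describes the two recovery modes, and Section 4 constructs the hard function. Section 5 states the theorems, Section 6 discusses related work, and Section 7 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Formalization

As in [6], the parameter $w=(w^{\rm emb},w^{\rm nn})\in\mathbb R^N$ consists of an embedding table and a dense network. Starting from $w_0=0$, we minimize

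$$f(w):=\mathbb E_\xi\,F(w;\xi).$$

A sample $\xi$ looks up some rows of the table, and $F(\cdot;\xi)$ does not depend on the other rows. The rows are divided among $m$ shards of equal size by a fixed placement. We regard the dense network as reliable, since every dense worker holds a copy of it.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $t_+=\max\{t,0\}$.

### 2.2 Anatomy of a Recovery Protocol

Each shard has a volatile *state* and a durable *checkpoint*. Both may have unlimited size. Initially they are equal and do not depend on $f$. Iteration $t=0,\dots,T-1$ has three steps.

1. **Failure.** Each shard fails with probability $p>0$, independently of everything else. The state of a failed shard is replaced by its checkpoint.
2. **Query.** Each shard and the dense side choose their blocks of a point $w_t$. A fresh sample $\xi_t$ is drawn, and each party receives its own block of $\nabla F(w_t;\xi_t)$. The workers that compute this gradient retain nothing.
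3. **Checkpoint.** Some shards copy their states to their checkpoints.

Shards may perform arbitrary computations and use shared random coins. Failures, checkpoint times and the IDs of past samples are public.

A reliable *coordinator* chooses which shards checkpoint. It sees the whole past and may even know $f$. Between steps it can write to a public, durable log. The log has total length $o(N)$ bits as $N\to\infty$ with all other parameters fixed. It can therefore carry step sizes, norms, inner products and repair instructions, but it cannot hold a copy of a shard.

We call such a procedure a **$(T,R)$-protocol** if each shard writes at most $R$ checkpoints. Its output is one of the points $w_t$. The class includes momentum, Adam, stale embedding reads, prioritized shard checkpoints, and rollback of any subset of survivors to any earlier point.

## 3 Training with Full or Partial Recovery

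### 3.1 Why Does Inconsistency Matter?

The following heuristic explains the scale $1/\sqrt{\alpha p}$. Take $K$ steps of size $1/L$ along gradients of norm $\epsilon$. The objective falls by about $K\epsilon^2/L$, and the table moves by up to $K\epsilon/L$.

Now pull a fraction $pK$ of the shards back to their checkpoints. To first order, this gives up a fraction $pK$ of the gain. But $f$ can have curvature $\alpha L$ in embedding directions, which adds a loss of order

$$\alpha L\cdot pK\cdot (K\epsilon/L)^2=\alpha pK^2\cdot K\epsilon^2/L .$$

This loss is comparable to the entire gain once $\alpha pK^2\approx1$.

### 3.2 The Two Modes

**Algorithm 1** (step size $\gamma$, interval $K$). Start with counter $s=0$. In each iteration:

1. If any shard has failed, recover according to the mode.
   - *Full:* restore the entire model and $s$ to their values at the last checkpoint.
   - *Partial:* restore only the failed shards.
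2. Call the current point $w_t$. Replace it by $w_t-\gamma\nabla F(w_t;\xi_t)$, and increase $s$ by one.
3. If $K$ divides $s$, checkpoint the entire model and $s$.

Both modes are standard [3, 8, 10, 15].

## 4 Design of the Hard Function

### 4.1 Design Goals

The function involves $n$ of the shards and consists of $S$ consecutive stages. To leave a stage, all $n$ shards must hold a *token* at the same time. The design has three goals.

*Make repair slow.* A shard obtains a token by discovering $h$ variables in sequence, as in the zero-chains of Carmon et al. [2]. We choose $h$ so that, without checkpoints, another shard almost always fails before a repair ends.

*Keep the gradient large and the stage shallow.* If $k$ shards are unfinished, each must contribute a gradient of size about $k^{-1/2}$. Chains strong enough for $k=1$ would release too much objective value when all shards traverse them together. We therefore give each shard one chain for each scale $k=1,2,4,\dots$, and cap the total value of scale $k$ at about $k$ chains' worth.

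*Let any one chain suffice.* Finishing one chain must cancel the shard's other chains, whose value can be of order $h$. Smoothness then requires a move of length about $\sqrt h$, so every chain ends in a ramp of that length.

The chains cost about $h\log n$ per stage, and the ramps cost about $\sqrt{hn}$. With $h\approx\alpha/(np)$, these costs produce the two terms in (1).

### 4.2 Construction

**Scalar components.** Fix a smooth nondecreasing $\Psi:\mathbb R\to[0,1]$ with $\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on $[2,\infty)$, and $\Psi'>0$ on $(1,2)$. For $0<\eta\le1\le b$, define

$$\Phi(t)=\Psi\Big(\frac{t+9}{6}\Big),\qquad \operatorname{cap}(t)=\int_0^t(1-\Psi(u))\,du,$$

$$\operatorname{ramp}_{\eta,b}(t)=\eta\int_t^\infty\Psi(u/\eta)\big(1-\Psi(u/(2b))\big)\,du .$$

These functions have the following properties.

- $\Phi'\gtrsim1$ on $[-2,2]$, and $\Phi$ is constant on $[3,\infty)$.
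- $\operatorname{cap}$ is the identity on $[0,1]$, is constant on $[2,\infty)$, and is at most $2$.
- The ramp is nonincreasing, takes values in $[0,4\eta b]$, and has second derivative $O(1)$. It is constant on $(-\infty,\eta]$, has slope $-\eta$ on $[2\eta,2b]$, and vanishes on $[4b,\infty)$. Moreover, $\operatorname{ramp}_{\eta,b}(2b)\gtrsim\eta b$.

**One stage.** Throughout, $k$ ranges over the powers of two in $[1,n]$. A stage has an exit variable $y$ and chain variables $a_{j,k,r}$, for $1\le j\le n$ and $1\le r\le h$. The variables $a_{j,k,h}$ are the tokens of shard $j$. The value of its chain at scale $k$ is

$$q_{j,k}=\frac1k\sum_{r=1}^h\Big[1-\Psi(\sqrt k\,a_{j,k,r-1})\,\Phi(\sqrt k\,a_{j,k,r})\Big]+\operatorname{ramp}_{1/\sqrt k,\sqrt h}(a_{j,k,h}),$$

where the $\Psi$ factor is read as $1$ for $r=1$. Thus $0\le q_{j,k}\le A_k:=h/k+4\sqrt{h/k}$.

The extent to which shard $j$ is unfinished is

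$$\nu_j=(1-s_j)_+^2,\qquad\text{where}\quad s_j=\sum_k\big(a_{j,k,h}/\sqrt h-1\big)_+^2 .$$

Put $\nu=\sum_j\nu_j$ and $U_k=\sum_j\nu_jq_{j,k}$, and let

$$W:=16\sum_k kA_k\ \lesssim\ h\ln(2n)+\sqrt{hn}. \tag{2}$$

The stage function is

$$H=\sum_k 2kA_k\operatorname{cap}\Big(\frac{U_k}{2kA_k}\Big)+\Big[1-\big(1-\Psi(2\nu)\big)\Phi(y)\Big]+\operatorname{ramp}_{1,\sqrt W}(y).$$

Since $W\ge80$, we have $0\le H\le W/4+1+4\sqrt W\le W$.

**Linking the stages.** Take $S$ copies $H_1,\dots,H_S$ on disjoint variables, with exits $y_1,\dots,y_S$. Write $z=(z_c)_{c=1}^D$ for the vector of all variables. Set $\delta=n^{-1/2}$, $o_1=1$, and $o_i=\Psi(y_{i-1}/\sqrt W)$ for $i>1$. Define

$$G(z)=\sum_{i=1}^S\big[(1-o_i)W+o_iH_i\big]+P(z),\qquad P(z)=\frac12\sum_c(-z_c-\delta)_+^2 . \tag{3}$$

Shard $j$ stores the chain variables with first index $j$, and shard 1 also stores the exits. In the appendix, each variable is replaced by a hidden direction in a high-dimensional block, so that it can be neither guessed nor written in the log.

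## 5 Theoretical Analysis

**Assumption 1.** For parameters $L,\Delta,\sigma>0$ and $\alpha\in(0,1]$:

- **Bounded gap.** The function $f$ attains its minimum, and $f(0)-\min f\le\Delta$.
- **Lipschitz gradient.** Each $\nabla F(\cdot;\xi)$ is $L$-Lipschitz.
- **ID frequency.** Each row is looked up with probability at most $\alpha$.
- **Bounded excess variance.** For every $w$,

$$\mathbb E\|\nabla_{\rm nn}F-\nabla_{\rm nn}f\|^2\le\sigma^2,\qquad \mathbb E\|\nabla_{\rm emb}F-\nabla_{\rm emb}f\|^2\le\sigma^2+\Big(\frac1\alpha-1\Big)\|\nabla_{\rm emb}f\|^2 .$$

**Remark 1.** The first three conditions are those of [6]. The fourth is weaker than the uniform variance bound used there. By Cauchy–Schwarz, the frequency condition alone forces an embedding variance of at least $(1/\alpha-1)\|\nabla_{\rm emb}f\|^2$, so $\sigma$ measures the noise above this floor (compare [12]). Theorem 1 therefore also holds under the assumptions of [6]. The instances in Theorem 2 satisfy those assumptions when $\alpha=1$, and use the extra term when $\alpha<1$.

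**Theorem 1 (upper bounds).** *Suppose Assumption 1 holds and $p\le\alpha$. Run Algorithm 1 in one of the following settings:*

- *full recovery with $(K-1)mp\le1/2$, and put $\kappa=0$;*
- *partial recovery with $pK\le1/32$, and put $\kappa=\alpha pK^2$.*

*With $\gamma=\big(32L(1+\kappa)+\sigma\sqrt{LT/\Delta}\big)^{-1}$, we have*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\ \lesssim\ \sigma\sqrt{\frac{L\Delta}T}+\frac{L\Delta}T+\frac{\kappa L\Delta}{T}. \tag{4}$$

The first two terms are the failure-free SGD rate [5]. For partial recovery, the third has the form of the staleness term $\alpha\tau/T$ stated in [6], with $pK^2$ in place of $\tau$. It does not depend on $m$.

**Theorem 2 (lower bound).** *Let $L,\Delta,\sigma>0$ and $0<p\le\alpha\le1$, and let $m,T\ge1$ and $R\ge0$ be integers. For every $(T,R)$-protocol there is an instance of sufficiently large dimension, satisfying Assumption 1, on which with probability at least $3/4$,*

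$$\min_{t<T}\|\nabla f(w_t)\|^2\ \gtrsim\ \frac{L\Delta}{(R+1)\ln(8T)}\left(\frac{\ln(2m)}{mp}+\frac1{\sqrt{\alpha p}}\right)^{-1}. \tag{5}$$

The iteration budget enters (5) only through a logarithm, so extra data is a poor substitute for checkpoints. Some dependence on $T$ is necessary: with no checkpoints, a protocol can restart after every failure and wait for a long failure-free run.

**Corollary 3 (checkpoint complexity).** *Let $p\le\alpha$, $0<\sigma\le\epsilon$ and $T_0:=L\Delta/\epsilon^2\ge1$. Consider the goal of returning $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ on every instance satisfying Assumption 1.*

1. *One of the two modes of Algorithm 1 achieves the goal with $O(T_0)$ iterations and $O(T_0/K^\star)$ checkpoints per shard.*
2. *Every $(T,R)$-protocol that achieves the goal satisfies*

$$R+1\gtrsim \frac{T_0}{K^\star\ln(8T)\ln(2m)} .$$

In this regime, the result can be summarized as follows, up to the additive constant and the logarithmic factors.

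| Cluster size | Near-optimal mode | Checkpoints per shard |
|---|---|---|
| $m\le\sqrt{\alpha/p}$ | full recovery | $T_0\,mp$ |
| $m\ge\sqrt{\alpha/p}$ | partial recovery | $T_0\sqrt{\alpha p}$ |

**Remark 2.** The hard instance is chosen with knowledge of the placement, and each of its samples looks up either all relevant rows or none. Like the analysis in [6], Assumption 1 limits how often an ID occurs and does not limit the number of IDs in a sample. The lower bound covers protocols with stale reads, while the upper bounds use fresh reads.

## 6 Related Work

### 6.1 Fault-Tolerant Training

Young [15] and Daly [3] optimize the checkpoint interval when a failure discards all work since the last checkpoint.

The closest theoretical work is by Qiao et al. [10], who introduce partial recovery and prioritized checkpoints for model training. They show that the expected squared perturbation is proportional to the fraction of parameters lost, an observation that we also use. Their main iteration bound assumes contraction toward a fixed optimum, and they leave open the case where a perturbation changes the basin of attraction. Theorem 1 needs no contraction, and Theorem 2 limits all recovery rules in our model.

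CPR [8] applies partial recovery to recommenders. It chooses the interval from a target portion of lost samples, which gives $K=\Theta(1/p)$ for a fixed target, and validates this rule empirically. Theorem 2 shows that the rule cannot preserve the failure-free worst-case rate once $\min\{m,\sqrt{\alpha/p}\}$ is large compared with the logarithmic factors.

LayerCheck [13] gives a regret analysis of Adam after a recovery from layer checkpoints of different ages. Check-N-Run [4] reduces the cost of each checkpoint, while we count checkpoints of arbitrary size. ECRM [7] protects embeddings by erasure coding. Its extra traffic is linear in the model size, which is the resource that our model excludes.

### 6.2 Oracle Lower Bounds

The gated chain, the use of monotonicity to exclude stationary points, and the hiding of variables through random directions and a soft projection come from Carmon et al. [2]. Oracles that reveal information only with small probability appear in [1]. Lower bounds are also known under limited communication rounds [14] and limited memory size [9]. Our union bound over short transcripts is a standard device from communication complexity.

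To our knowledge, earlier oracle lower bounds do not treat random erasure of distributed memory or count writes to stable storage. The new ingredient here is the capped family of alternative chains, which makes the bound nearly tight for every $m$.

## 7 Conclusion

For smooth nonconvex, one-pass training of unreplicated embedding shards with $p\le\alpha$ and low excess noise, the better of full and partial recovery is optimal in checkpoint count up to logarithmic factors. Rare IDs do make lost updates cheaper, but the partial-recovery interval grows only as $\alpha^{-1/2}$.

Three questions remain open: whether the factor $\ln(2m)$ is necessary, what the optimal count is when $\sigma\gg\epsilon$, and whether samples with few IDs or a random placement of narrow rows allow fewer checkpoints.

## Appendix

### A. The upper bounds

Define $\|x\|_\alpha^2=\alpha\|x^{\rm emb}\|^2+\|x^{\rm nn}\|^2$. The first lemma is a weighted form of the frequency argument in [6], in the spirit of the separable overapproximations of [11].

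**Lemma 1.** *Under Assumption 1, for all $w,w',x$,*

$$|\langle\nabla f(w)-\nabla f(w'),x\rangle|\le L\|w-w'\|_\alpha\|x\|_\alpha .$$

*Consequently, $f(w+x)\le f(w)+\langle\nabla f(w),x\rangle+\frac L2\|x\|_\alpha^2$.*

*Proof.* Let $\Pi_\xi$ project onto the dense block and the rows looked up by $\xi$. Since $F(w;\xi)=F(\Pi_\xi w;\xi)$,

$$|\langle\nabla F(w;\xi)-\nabla F(w';\xi),x\rangle|\le L\|\Pi_\xi(w-w')\|\,\|\Pi_\xi x\|.$$

Take expectations, and use Cauchy–Schwarz with $\mathbb E\|\Pi_\xi x\|^2\le\|x\|_\alpha^2$. The second claim follows by integrating along a segment. ∎

**Proof of Theorem 1.**

*Partial recovery.* Put $\theta=1/32$. Each of $pK$, $L\gamma$ and $L\gamma\alpha pK^2$ is at most $\theta$.

Consider one checkpoint interval and renumber its iterations $0,\dots,K-1$. Then $w_0$ is the checkpoint and $w_K$ starts the next interval. A shorter final interval is handled by the same argument with a smaller $K$. Write $g_t=\nabla F(w_t;\xi_t)=\nabla f(w_t)+Z_t$, and set

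$$X=\sum_{t<K}\mathbb E\|\nabla f(w_t)\|^2,\qquad V=\sum_{t<K}\mathbb E\|Z_t^{\rm emb}\|^2\le\frac X\alpha+K\sigma^2,\qquad Y=L\gamma^2K\sigma^2 .$$

Let $u_t$ be the embedding part of $w_t-\gamma g_t-w_0$, padded with zeros in the dense block. Then $u_t=-\gamma(B_t+M_t)$. On each shard, $B_t$ sums the true gradients and $M_t$ sums the noises since that shard's last failure in the interval, or since the start if it has not failed.

Failures are independent of samples, so the $Z_t$ remain martingale differences after conditioning on all failures. Hence

$$\mathbb E\|B_t\|^2\le KX,\qquad\mathbb E\|M_t\|^2\le V,\qquad\mathbb E[M_t\mid w_0]=0 .$$

Applying the same decomposition to all of $w_t-w_0$ gives

$$\mathbb E\|w_t-w_0\|_\alpha^2\le2\gamma^2(KX+\alpha V+K\sigma^2)\le4\gamma^2K(X+\sigma^2). \tag{6}$$

We have $w_{t+1}-w_t=-\gamma g_t-J_t$. Here $J_{K-1}=0$, and for $t<K-1$ the vector $J_t$ is the restriction of $u_t$ to the shards that fail in iteration $t+1$. Given the past, the latter has mean $pu_t$, and $\|J_t\|_\alpha^2$ has mean $\alpha p\|u_t\|^2$. Summing the inequality of Lemma 1 over the interval gives

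$$\mathbb E[f(w_K)-f(w_0)]\le-\gamma X+I_1+I_2+I_3+I_4,$$

where

$$\begin{aligned}
I_1&=L\gamma^2\sum_{t<K}\mathbb E\|g_t\|_\alpha^2\le L\gamma^2(X+\alpha V+K\sigma^2)\le2\theta\gamma X+2Y,\\
I_2&=L\alpha p\sum_{t<K-1}\mathbb E\|u_t\|^2\le2L\gamma^2\alpha pK(KX+V)\le(2\theta+2\theta^2)\gamma X+2\theta Y,\\
I_3&=\gamma p\sum_{t<K-1}\mathbb E\langle\nabla f(w_t),B_t\rangle\le\gamma pKX\le\theta\gamma X,\\
I_4&=\gamma p\sum_{t<K-1}\mathbb E\langle\nabla f(w_t),M_t\rangle .
\end{aligned}$$

We bound $I_4$ in two cases. If $X/\alpha\ge K\sigma^2$, then $V\le2X/\alpha$. Cauchy–Schwarz and $p\le\alpha$ give

$$I_4\le\gamma p\sqrt{XKV}\le\gamma X\sqrt{2pK}\le\gamma X/4 .$$

Otherwise $V\le2K\sigma^2$. Since $\mathbb E\langle\nabla f(w_0),M_t\rangle=0$, we may subtract $\nabla f(w_0)$ inside each inner product. Lemma 1 and (6) then give

$$\begin{aligned}
I_4&\le\gamma pK\cdot L\sqrt{4\gamma^2K(X+\sigma^2)}\,\sqrt{2\alpha K\sigma^2}\\
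&\le3L\gamma^2pK^2\sqrt\alpha\,(\sigma\sqrt X+\sigma^2)\ \le\ 3\theta\big(\sqrt{\gamma XY}+Y\big).
\end{aligned}$$

The last step uses $L\gamma\alpha p^2K^3\le\theta^2$ and $pK\sqrt\alpha\le\theta$. In both cases $I_4\le\gamma X/4+5\theta Y$.

Adding the four bounds yields $\mathbb E[f(w_K)-f(w_0)]\le-\gamma X/2+3Y$. Summing over all intervals,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le\frac{2\Delta}{\gamma T}+6L\gamma\sigma^2 . \tag{7}$$

Substituting $\gamma$ proves (4).

*Full recovery.* Let $x_s$ be the iterates of failure-free SGD. They satisfy (7), by the argument above with $p=0$. Conditional on the failures, $w_t$ has the law of $x_{s(t)}$, where $s(t)\le t$ is the counter at query $t$.

After a query with counter $s$, another query with the same counter requires a failure in the next $K-1$ iterations. This has conditional probability at most $(K-1)mp\le1/2$. Each counter value is therefore used at most twice in expectation, and

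$$\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le2\sum_{s<T}\mathbb E\|\nabla f(x_s)\|^2 .$$

This proves (4) with $\kappa=0$. ∎

### B. Properties of the hard function

Call a variable $c$ *dormant* at $z$ if $|z_c|\le\delta$.

**Lemma 2.** *The function $G$ in (3) has the following properties, with constants independent of $n,h,S$.*

1. *We have $0\le G-P\le SW$ and $P(0)=0$. Every partial derivative of $G$ is nonpositive, and $\partial_cG(z)=0$ if $z_c\ge4\sqrt W$.*
2. *The gradients of $G$ and $G-P$ are $O(1)$-Lipschitz.*
3. *If $y_S$ is dormant, then $\|\nabla G(z)\|\gtrsim1$.*
4. *Let $c$ be a dormant variable of stage $i$. Then $\partial_cG(z)=0$ in each of the following cases:*
   - *$i>1$ and $y_{i-1}$ is dormant;*
   - *$c$ is $a_{j,k,r}$ with $r>1$, and $a_{j,k,r-1}$ is dormant;*
   - *$c$ is $y_i$, and all stage-$i$ tokens of some shard are dormant.*

*Proof.* **Part 1.** The functions $q_{j,k}$ and $\nu_j$ are nonnegative and coordinatewise nonincreasing. Hence so is each summand of $H$, and so is $W-o_i(W-H_i)$. The bounds follow from $0\le H\le W$.

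If $z_c\ge4\sqrt W$, every ramp and every factor $\Psi$ or $\Phi$ whose argument is a multiple of $z_c$ is flat. If $c$ is a token of shard $j$, then $\nu_j$ also vanishes near $z$, because $W\ge h$.

**Part 2.** Fix a direction $x$. For a function $g$, write $g'$ for its derivative in direction $x$. Let $[g]$ be the least constant such that $t\mapsto g'(z+tx)$ is $[g]$-Lipschitz for every $z$. It suffices to prove $[G-P]\lesssim\|x\|^2$, since $[P]\le\|x\|^2$. We use three rules.

- **(R1)** If $g\ge0$, then $(g')^2\le2g[g]$. This follows by minimizing the quadratic upper bound along the line.
- **(R2)** If $0\le g\le A$ and $0\le\tilde g\le B$, then $[g\tilde g]\le3(A[\tilde g]+B[g])$. This follows from the product rule and (R1).
- **(R3)** Let $\varphi$ be a fixed function on $[0,\infty)$ that has a Lipschitz derivative and is constant on $[2,\infty)$. If $g\ge0$ and $A>0$, then $[A\varphi(g/A)]\lesssim[g]$. Indeed, the chain-rule term $\varphi''\cdot(g')^2/A$ occurs only where $g\le2A$, and (R1) bounds it there.

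Within one stage, let $x_{j,k}$ and $x_j$ be the restrictions of $x$ to chain $(j,k)$ and to all chains of shard $j$. Each term of $q_{j,k}$ has Hessian $O(1)$, and each variable occurs in at most two terms. Thus $[q_{j,k}]\lesssim\|x_{j,k}\|^2$.

Next, $[s_j]\le2\|x_j\|^2/h$, so (R3) gives $[\nu_j]\lesssim\|x_j\|^2/h$. By (R2),

$$[U_k]\lesssim\sum_j\Big(\|x_{j,k}\|^2+\frac{A_k}h\|x_j\|^2\Big).$$

Since $A_k/h\le5/\sqrt k$ and $k$ ranges over powers of two, $\sum_k[U_k]\lesssim\sum_j\|x_j\|^2$. Rule (R3) transfers this bound to the capped sum in $H$. Rules (R2) and (R3) handle the exit term, and the ramp has bounded second derivative. So $[H_i]$ is at most a constant times the squared norm of $x$ on stage $i$.

Finally, $[o_i]\lesssim x_{y_{i-1}}^2/W$ and $H_i\le W$. Applying (R2) to $o_iH_i$ and summing over stages proves the claim.

**Part 3.** Let $i$ be the first index with $y_i\le2\sqrt W$. Then $o_i=1$. All summands have nonpositive partial derivatives, so discarding some of them can only reduce the gradient norm. We consider only the variables of stage $i$.

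Suppose first that $\nu\le1/2$, so that $1-\Psi(2\nu)=1$. Then $|\partial G/\partial y_i|\gtrsim1$. This slope comes from $P$ if $y_i<-2$, from $\Phi$ if $|y_i|\le2$, and from the ramp if $2<y_i\le2\sqrt W$.

Now suppose that $\nu>1/2$. Since $\nu\le n$, some scale $k$ satisfies $k/2\le\nu\le2k$. Then $U_k\le2kA_k$, so its cap has slope one. We claim that for every $j$,

$$\big\|\nabla_{(j)}(\nu_jq_{j,k}+P)\big\|^2\gtrsim\nu_j/k, \tag{8}$$

where $\nabla_{(j)}$ is the gradient in the stage-$i$ chain variables of shard $j$. Summing (8) over $j$ gives $\|\nabla G\|^2\gtrsim\nu/k\ge1/2$, as required.

To prove (8), assume $\nu_j>0$ and put $\eta=k^{-1/2}\ge\delta$. Then $s_j<1$, so all tokens of shard $j$ are below $2\sqrt h$. There are two cases.

*Case $s_j>1/2$.* Direct differentiation gives $\|\nabla\nu_j\|^2=16\nu_js_j/h\ge8\nu_j/h$. Also $q_{j,k}\ge\operatorname{ramp}_{\eta,\sqrt h}(2\sqrt h)\gtrsim\eta\sqrt h$. The term $q_{j,k}\nabla\nu_j$ therefore proves (8).

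*Case $s_j\le1/2$.* Here $1/4\le\nu_j\le1$, so it suffices to find a slope of size $\gtrsim\eta$ in $q_{j,k}$ or in $P$. If all variables of chain $(j,k)$ exceed $2\eta$, its ramp has slope $-\eta$.

Otherwise, take the first $r$ with $a_{j,k,r}\le2\eta$. The $\Psi$ factor of link $r$ equals one. If $a_{j,k,r}\ge-2\eta$, this link has a slope of size $\eta\,\Phi'(a_{j,k,r}/\eta)\gtrsim\eta$. If $a_{j,k,r}<-2\eta$, then $P$ has a slope of size at least $2\eta-\delta\ge\eta$.

**Part 4.** Recall that $\delta\le k^{-1/2}\le1$ for every scale $k$. A dormant variable therefore has zero derivative through $P$, the ramps, the sums $s_j$, and the $\Psi$ factors. Only its own $\Phi$ factor can contribute.

In the three listed cases, that factor is multiplied by $o_i$, by $\Psi(\sqrt k\,a_{j,k,r-1})$, and by $1-\Psi(2\nu)$, respectively. Each multiplier is zero. In the last case this is because some $\nu_j$ equals one. ∎

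**Hiding the variables.** Fix $Q\ge16\sqrt W$ so large that $|\partial_cG(z)|\le3Q$ whenever $|z_c|\le2Q$. This is possible because $\nabla(G-P)$ is bounded, by Lemma 2 and (R1). On $\mathbb R^d$, define

$$\rho(x)=\big(1-\Psi(\|x\|/Q)\big)x .$$

This map is the identity on the ball of radius $Q$, and $\|\rho\|\le2Q$ everywhere. For an absolute constant $C_0$, its Jacobian $J\rho$ has norm at most $C_0$ and is $(C_0/Q)$-Lipschitz.

Given unit vectors $v_1,\dots,v_D\in\mathbb R^d$ and a point $x=(x_c)\in(\mathbb R^d)^D$, put $z_c(x)=\langle v_c,\rho(x_c)\rangle$ and

$$\hat G(x)=G(z(x))+\sum_c\psi(x_c),\qquad \psi(x_c)=3(C_0+1)\big(\|x_c\|-Q/2\big)_+^2 .$$

Its gradient in block $c$ is

$$\nabla_c\hat G(x)=\partial_cG(z(x))\,J\rho(x_c)^\top v_c+\nabla\psi(x_c). \tag{9}$$

**Lemma 3.** *The function $\hat G$ is nonnegative, attains its minimum, and satisfies $\hat G(0)\le SW$. Its gradient is $C_1$-Lipschitz for an absolute constant $C_1$. Moreover, $\|\nabla\hat G(x)\|\ge\frac12\|\nabla G(z(x))\|$ for all $x$.*

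*Proof.* The first claims follow from Lemma 2(1) and the coercivity of $\psi$.

For smoothness, consider (9). The map $x\mapsto\nabla G(z(x))$ is $O(1)$-Lipschitz, and the Jacobians have norm at most $C_0$. The variation of a Jacobian contributes a Lipschitz constant of at most $3Q\cdot C_0/Q$ in its own block. Finally, $\nabla\psi$ is $O(1)$-Lipschitz.

For the last claim, fix $c$ with $\beta:=-\partial_cG(z(x))>0$. Then $\beta\le3Q$, and $z_c<4\sqrt W\le Q/4$ by Lemma 2(1).

- If $\|x_c\|\le Q/2$, then (9) equals $-\beta v_c$.
- If $Q/2<\|x_c\|\le Q$, then (9) equals $-\beta v_c+\beta'e$, where $e=x_c/\|x_c\|$ and $\beta'\ge0$. Since $\langle v_c,e\rangle\le1/2$, its squared norm is at least $\beta^2-\beta\beta'+\beta'^2\ge3\beta^2/4$.
- If $\|x_c\|>Q$, then (9) has norm at least $3(C_0+1)Q-3C_0Q=3Q\ge\beta$.

Summing the squared bounds over $c$ completes the proof. ∎

**The instance.** Let $\lambda^2=C_1\Delta/(\alpha LSW)$, and define

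$$f(w)=\frac{\Delta}{SW}\,\hat G(w/\lambda),\qquad F(w;\chi,\zeta)=\chi\Big(\frac{f(w)}\alpha+\langle\zeta,w\rangle\Big). \tag{10}$$

Here $\chi\sim\text{Bernoulli}(\alpha)$ and $\zeta\sim\mathcal N\big(0,\frac{\sigma^2}{Dd}I\big)$ are independent. An iteration with $\chi=1$ is a *hit*. A hit looks up all $D$ blocks, and other samples look up none.

Each block is placed on the shard that stores its variable. We pad every shard to $Dd$ parameters with unused rows, so $N=mDd$. No dense parameters are needed.

By Lemma 3, $f$ is $\alpha L$-smooth and has gap at most $\Delta$. Each $F$ is $L$-smooth and $\mathbb EF=f$. The gradient variance is $(1/\alpha-1)\|\nabla f\|^2+\alpha\sigma^2$. Thus Assumption 1 holds. Lemmas 2(3) and 3 give

$$y_S\text{ is dormant at }z(w/\lambda)\quad\Longrightarrow\quad\|\nabla f(w)\|^2\gtrsim\frac{\alpha L\Delta}{SW}. \tag{11}$$

### C. The lower bound

We track what a protocol can know by a game driven by its failures, hits and checkpoints. The game has a current stage $i$, initially $1$. Each shard $j\le n$ has a depth $\ell_j$ and a saved depth $\bar\ell_j$, both initially $0$.

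- When shard $j$ fails, set $\ell_j\leftarrow\bar\ell_j$.
- On a hit, if every $\ell_j$ equals $h$, the stage is *completed*: increase $i$ and reset all depths and saved depths to $0$. Otherwise set $\ell_j\leftarrow\min\{h,\ell_j+1\}$ for all $j$.
- When shard $j$ checkpoints, set $\bar\ell_j\leftarrow\ell_j$.

A variable is *known* if it belongs to a completed stage, or if it is a variable $a_{j,k,r}$ of the current stage with $r\le\ell_j$. Lemma 2(4) implies the following property.

> $(\ast)$ If every variable unknown just before a hit is dormant at $z$, then $\partial_cG(z)=0$ for every $c$ that is still unknown just after the hit.

**Lemma 4.** *Draw $v_1,\dots,v_D$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and run any $(T,R)$-protocol on (10). With probability $1-o(1)$ as $d\to\infty$, at every query $t$ all currently unknown variables are dormant at $z(w_t/\lambda)$.*

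*Proof.* All parameters except $d$ are fixed, including $D$, $Q$ and $\lambda$.

*Rounding.* The real coefficients $\partial_cG$ in (9) could carry information between shards, so we first make them discrete. Modify the oracle by rounding each coefficient toward zero to a multiple of $1/d$.

On a hit, this shifts the mean of the returned gradient by $O(1/d)$ in norm. The Gaussian noise has standard deviation $\Theta(d^{-1/2})$ in each coordinate. The two responses are therefore within total variation distance $O(d^{-1/2})$, uniformly over the query and the vectors $v_c$. The two runs can be coupled to agree with probability $1-o(1)$, so it suffices to treat the rounded oracle.

*Counting transcripts.* A *transcript* lists all failures, hits, checkpoint decisions, log entries and rounded coefficients. There are at most $TD$ coefficients, each with at most $6Qd+1$ possible values. The log has $o(N)=o(d)$ bits. Hence there are $2^{o(d)}$ candidate transcripts.

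*Replaying a transcript.* Fix the protocol's coins and the Gaussian vectors, which are independent of the $v_c$. For each candidate transcript $\pi$, define a *replay* as follows. The shards follow their usual rules, but all public events and log entries are read from $\pi$. Gradients are formed from (9) and (10), with the coefficients also read from $\pi$. There is one exception: the coefficient of $c$ is set to zero if $c$ is unknown just after that hit, in the game driven by $\pi$.

For fixed $\pi$, the known sets are deterministic. Induction over the steps shows two facts:

- A shard's state depends on the hidden vectors only through those of its own known variables.
- Its checkpoint depends only on those of its variables that are in completed stages or within its saved depth.

Indeed, a hit introduces $v_c$ only if $c$ is then known. Checkpoints and failures copy states exactly as the game copies depths.

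So if $c$ is unknown at query $t$, the replayed query is independent of $v_c$. Since $\|\rho\|\le2Q$, Hoeffding's inequality gives

$$\Pr\big(|z_c|>\delta\big)\le2\exp\big(-\delta^2d/(8Q^2)\big).$$

Take a union bound over $\pi$, $t$ and $c$. With probability $1-o(1)$, unknown variables are dormant at all queries of all replays.

*Returning to the run.* On this event, let $\pi$ be the transcript of the actual run with the rounded oracle. We show by induction that this run equals the replay of $\pi$. If they agree through a query, all unknown variables are dormant there. By $(\ast)$, every coefficient that the replay sets to zero is already zero in the actual run. The responses, and hence the next states and queries, agree as well. ∎

**Lemma 5.** *Suppose $np\le\alpha$ and $h\ge3\alpha\ln(8T)/(np)$. For any $(T,R)$-protocol, with probability at least $7/8$ the game completes at most $2R$ stages.*

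*Proof.* Call a shard $j\le n$ *exposed* if it has not checkpointed since the current stage began. An exposed shard has saved depth zero. Call an iteration *quiet* if at least $n/2$ shards are exposed at its start and none of the exposed shards fails in it.

Given the past, an iteration is quiet with probability at most $\omega:=e^{-np/2}$. Independently, it is a hit with probability $\alpha$. From any history, the probability that all iterations through the next hit are quiet is therefore at most

$$\sum_{r\ge1}\omega^r(1-\alpha)^{r-1}\alpha=\frac{\alpha}{\omega^{-1}-1+\alpha}\le\Big(1+\frac{np}{2\alpha}\Big)^{-1}\le\exp\Big(-\frac{np}{3\alpha}\Big).$$

The last step uses $np\le\alpha$. Applying this bound $h$ times, a run of consecutive quiet iterations containing $h$ hits starts at a given time with probability at most $1/(8T)$. With probability at least $7/8$, no such run occurs.

Assume this event, and suppose a stage is completed after fewer than $n/2$ shards have checkpointed during it. Completion takes at least $h+1$ hits. Let $t_0<\dots<t_h$ be the last $h+1$ hits of the stage.

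At least $n/2$ shards are exposed at the start of each iteration in $(t_0,t_h]$. If an exposed shard failed in one of these iterations, its depth at query $t_h$ would be at most $h-1$, and the stage would not be completed. All these iterations are therefore quiet. They contain $h$ hits, which is a contradiction.

Each completed stage thus uses at least $n/2$ checkpoints. The $n$ shards write at most $nR$ in total, so at most $2R$ stages are completed. ∎

**Proof of Theorem 2.** Put $\Lambda=\ln(8T)$, and choose

$$n=\min\{m,\lfloor\alpha/p\rfloor\},\qquad h=\Big\lceil\frac{3\alpha\Lambda}{np}\Big\rceil\le\frac{4\alpha\Lambda}{np},\qquad S=2R+1 .$$

Take $d$ so large that the event of Lemma 4 has probability at least $7/8$. By Lemma 5, with probability at least $7/8$ the variable $y_S$ is never known. With probability at least $3/4$ it is therefore dormant at every query. By averaging, this holds for some fixed choice of $v_1,\dots,v_D$. On that instance, (11) gives, with probability at least $3/4$,

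$$\min_{t<T}\|\nabla f(w_t)\|^2\gtrsim\frac{L\Delta}{(R+1)\,W/\alpha}.$$

By (2) and the choice of $h$,

$$\frac W\alpha\lesssim\frac{\Lambda\ln(2n)}{np}+\sqrt{\frac{\Lambda}{\alpha p}} .$$

If $n=m$, this proves (5). Otherwise $n\ge\alpha/(2p)$, so

$$\frac{\ln(2n)}{np}\lesssim\frac1{p\sqrt n}\lesssim\frac1{\sqrt{\alpha p}},$$

and (5) follows again. ∎

**Proof of Corollary 3.** Choose the mode and the interval as follows.

- If $K^\star=1/(mp)$, use full recovery with $K=\lceil K^\star/2\rceil$.
- Otherwise, if $K^\star\ge32$, use partial recovery with $K=\lfloor K^\star/32\rfloor$. Then $pK\le\sqrt{p/\alpha}/32\le1/32$ and $\kappa\le1$.
- In the remaining case, use full recovery with $K=1$.

In every case Theorem 1 applies and $K\ge K^\star/64$. Run $T=\lceil CT_0\rceil$ iterations for a large absolute constant $C$, and return a uniformly random iterate. Since $\sigma\le\epsilon$, inequality (4) gives $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$. Each shard writes at most $T/K\lesssim T_0/K^\star$ checkpoints. This proves Part 1.

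For Part 2, the output of a protocol is one of its queries. By Theorem 2, $\epsilon^2$ is therefore at least a constant times the right side of (5). The sum in parentheses there is $O(K^\star\ln(2m))$, and rearranging gives the claim. ∎
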